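# Lower Bounds for Labeling with the Truncated Linear Metric via Linearization of Roundings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric labeling with the truncated linear metric $\min\{M,|i-j|\}$. Chekuri, Khanna, Naor, and Zosin gave a $(2+\sqrt2)$-approximation by rounding a linear program. Their rounding preserves the expected assignment cost and loses the factor $2+\sqrt2\simeq3.414$ only on the edges. To our knowledge, the best published lower bound is the factor 2 inherited from the uniform metric.

We show that every rounding of this LP that preserves the assignment cost loses at least $3-1/(2M-1)$ on the edges. We also show that the integrality gap, with no restriction on the rounding, exceeds $5/2$ for every even $M$ and for all sufficiently large $M$. Under the Unique Games Conjecture, the corresponding guarantees are NP-hard to achieve by any method. Both bounds come from one inequality on the derivatives of the label probabilities of a rounding.

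## 1 Introduction

An instance of the metric labeling problem of Kleinberg and Tardos [7] consists of a graph $G=(V,E)$ with weights $w\ge0$, a metric $d$ on labels $1,\dots,k$, and assignment costs $c(u,i)\ge0$. We seek a labeling $f$ that minimizes $Q(f)=C(f)+S(f)$, where

$$C(f)=\sum_{u\in V}c(u,f(u)),\qquad S(f)=\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

Chekuri, Khanna, Naor, and Zosin [3] introduced what is now called the earthmover relaxation. Its integrality gap is $\Theta(\log k)$ for general metrics, the lower bound being due to Karloff, Khot, Mehta, and Rabani [5]. The gap is 1 for the line metric and tends to 2 for the uniform metric [3, 7].

**The Truncated Linear Metric** The metric $\min\{M,|i-j|\}$, for a positive integer $M$, is linear at short range and uniform at long range. It is used in computer vision to favor smooth images while allowing sharp boundaries. Gupta and Tardos [4] obtained a ratio of 4 for it, and [3] improved this to $2+\sqrt2$. Kumar, Veksler, and Torr [9] later reached the same ratio with minimum cuts; see also [8]. Labels spaced $M$ apart form a uniform metric, so the gap is at least 2. We know of no published bound showing that the interaction of the two ranges costs anything more.

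The result of [3] is stronger than an approximation ratio. For a feasible LP solution $x$, let $C(x)$ and $S(x)$ be the two parts of its cost. Call a pair $(\alpha,\beta)$ *valid* for $M$ if, for every $k$, every instance, and every feasible $x$, some labeling $f$ satisfies

$$Q(f)\le\alpha\,C(x)+\beta\,S(x).$$

The integrality gap is the least $\beta$ for which $(\beta,\beta)$ is valid. The rounding of [3] gives label $i$ to $u$ with probability exactly $x(u,i)$, and thereby shows that $(1,2+\sqrt2)$ is valid.

**Our Results** We prove the following limits on improving this result.

- If $(1,\beta)$ is valid for $M$, then $\beta\ge3-\frac1{2M-1}$ (Theorem 1). Thus a guarantee of the form proved in [3] cannot replace $3.414$ by a constant below 3.
- The integrality gap exceeds $5/2$ for every even $M$, including $M=2$, and for all sufficiently large $M$ (Theorem 2).
- Assuming the Unique Games Conjecture [6], both bounds become NP-hardness results (Theorem 3). A proof of the conjecture has been announced in [15].

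These bounds do not determine the exact gap. The instances behind them are finite, but we obtain them by duality and do not estimate their size.

We view a rounding as a random partition of the simplex of label distributions. Near a typical boundary point only two parts meet. We can therefore test each pair of labels with its own flow, while charging all the flows to a single network. This gives a linear inequality on the Jacobian of the label probabilities. For Theorem 1 the Jacobian is the identity. For Theorem 2 it is unknown, and we eliminate it by integrating over a suitable family of distributions.

The inequality adapts the paired calibrations of Lawlor and Morgan [10] to random partitions. Linearization was applied to earthmover metrics by Naor and Schechtman [14], and the local structure of cuts was used by Cheeger and Kleiner [2] to study maps into $L_1$. Chakarov and Makarychev [1] recently used partitions of bounded variation to bound the gap for multiway cut. Roundings that preserve marginals are the couplings studied by Li and Anantharam [11]. In their language, Theorem 1 shows that the cost $\min\{1,|x-y|\}$ on the real line has pairwise coupling ratio at least 3. Our hardness reduction is that of Manokaran, Naor, Raghavendra, and Schwartz [12], with the two parts of the cost tracked separately.

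**Outline:** Section 2 turns a valid pair into a rounding of the whole simplex. Section 3 derives the inequality on its derivatives. Sections 4 and 5 prove the two lower bounds, and Section 6 proves hardness.

## 2 The Linear Program and its Roundings

We rescale the metric to $d(i,j)=\min\{1,|i-j|/M\}$. For a vector $v$, let $|v|$ be its $\ell_1$ norm and $v(I)$ the sum of its entries in $I$. Unit vectors are written $e_i$. The derivative in direction $v$ is $\partial_v$, and $\partial_i=\partial_{e_i}$.

A solution to the LP of [3] gives each vertex a distribution on labels, and each edge a coupling of the distributions at its ends. It pays the expected assignment costs and the expected weighted distances. Let $d_{LP}(\mu,\nu)$ be the least expected distance over all couplings of $\mu$ and $\nu$.

In Sections 2 and 3 we fix a valid pair $(\alpha,\beta)$. Let $L$ be a finite set of positive integers, and let $\Delta$ be the simplex of distributions on $L$.

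**Lemma 2.1** *There is a random map $f:\Delta\to L$, jointly measurable in its argument and its randomness $\omega$, such that for all $\mu,\nu\in\Delta$ and $i\in L$,*

$$\Pr[f(\mu)=i]\le\alpha\mu_i,\qquad \mathbf E\,d(f(\mu),f(\nu))\le\beta\,d_{LP}(\mu,\nu).\tag{1}$$

*Proof.* Take a finite $U\subset\Delta$ and suppose that no distribution on maps $U\to\{1,\dots,\max L\}$ satisfies (1). By Farkas' lemma, some nonnegative combination of the inequalities is violated by every map. Use its coefficients as assignment costs and edge weights on the vertex set $U$. The LP solution that gives vertex $\mu$ the distribution $\mu$ then contradicts validity. So a suitable distribution exists, and by (1) it uses only labels in $L$.

A diagonal argument and Kolmogorov's extension theorem now give $f$ on all rational points of $\Delta$. For general $\mu$, choose rational points $r_n(\mu)$ within $2^{-n}$ of $\mu$ in a Borel manner. By (1) and the Borel–Cantelli lemma, $f(r_n(\mu))$ is almost surely eventually constant. Set $f(\mu)=\limsup_n f(r_n(\mu))$. Both inequalities pass to the limit. □

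Put $\Phi_i(\mu)=\Pr[f(\mu)=i]$. Distinct labels are at distance at least $1/M$, and $d_{LP}(\mu,\nu)\le|\mu-\nu|/2$. Hence

$$|\Phi(\mu)-\Phi(\nu)|\le\beta M\,|\mu-\nu|.\tag{2}$$

In particular, $\Phi$ is differentiable almost everywhere.

## 3 Linearizing a Rounding

### 3.1 Three Labels Rarely Meet

**Lemma 3.1** *Let $X$ be a compact subset of the relative interior of $\Delta$, and let $u,v$ be vectors with sum zero. As $t\downarrow0$,*

$$\int_X\Pr\big[f(\mu),\,f(\mu+tu),\,f(\mu+tv)\text{ are pairwise distinct}\big]\,d\mu=o(t).$$

*Proof.* We may assume $v\ne0$ and $|L|\ge3$. Write $\mu=y+sv$, where $y$ lies in a hyperplane transversal to $v$. By a finite covering, we may assume that $X$ lies in a closed box $Y_0\times J_0$ inside an open box $Y\times J\subset\Delta$.

Consider the integer-valued function $s\mapsto f(y+sv)$ on $J$. Its essential variation is

$$V(\omega,y)=\liminf_{n\to\infty}\;n\int_{J\cap(J-1/n)}\big|f(y+(s+\tfrac1n)v)-f(y+sv)\big|\,ds.$$

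By (1) and Fatou's lemma, $V$ is integrable over $(\omega,y)$. So for almost every $(\omega,y)$, the function agrees almost everywhere with a step function having at most $V$ jumps.

Divide $J$ into cells of length $\delta$. For a cell $I$, let $\Lambda_I(\omega,y)$ be the set of labels taken on a set of positive measure within $I$ and its neighboring cells. Call $(\omega,y)$ *crowded* if some $\Lambda_I$ has at least three elements. Almost every $(\omega,y)$ is not crowded once $\delta$ is small enough.

Write $u=u'+cv$ with $u'$ parallel to $Y$, and let $t$ be so small that $t,|c|t<\delta$. For almost every $(\omega,y,s)$ with $s\in I$, the labels $f(\mu)$ and $f(\mu+tv)$ lie in $\Lambda_I(\omega,y)$, and $f(\mu+tu)$ lies in $\Lambda_I(\omega,y+tu')$. Three distinct labels therefore require that $(\omega,y)$ be crowded, or that the family $\Lambda=(\Lambda_I)_I$ differ at $y$ and $y+tu'$. They also require $f(\mu)\ne f(\mu+tv)$, which holds for a set of $s$ of measure at most $tV$. Up to a constant Jacobian, the integral is thus at most

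$$t\;\mathbf E\int_{Y_0}V\cdot\Big(\mathbf 1[\text{crowded}]+\mathbf 1[\Lambda(\omega,y+tu')\ne\Lambda(\omega,y)]\Big)\,dy.$$

For fixed $\delta$, the function $\Lambda$ is measurable and takes finitely many values. By continuity of translation in $L_1$, the second indicator tends to zero in measure as $t\to0$. Since $V$ is integrable, its contribution is $o(t)$. Letting $\delta\to0$ disposes of the first indicator by dominated convergence. □

### 3.2 An Inequality for the Jacobian

A *network* assigns a capacity $a(x,y)\ge0$ to each pair of labels $x<y$. Its cost is $\sum_{x<y}a(x,y)d(x,y)$. A vector is *routable with congestion $\theta$* if it equals $\sum_{x<y}q(x,y)(e_x-e_y)$ for some flow $q$ with $|q(x,y)|\le\theta a(x,y)$.

**Lemma 3.2** *The following holds for almost every $\mu\in\Delta$. Let $a$ be a network, and let $T_i$, $i\in L$, be vectors with sum zero such that each $T_i-T_j$ is routable with congestion $d(i,j)$. Then*

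$$\sum_{i\in L}\partial_{T_i}\Phi_i(\mu)\le\beta\cdot\mathrm{cost}(a).$$

*Proof.* Let $q_{ij}$ be the flow for $T_i-T_j$. The admissible triples $(a,T,q)$ form a rational polyhedral cone, so it suffices to prove the inequality almost everywhere for each rational triple. After scaling, all flows are integral.

Fix a smooth $\psi\ge0$ with compact support in the interior of $\Delta$. Let $Z$ count the labels $i$ for which $f(\mu+tT_i)=i$. Since $Z-1\le\binom Z2$,

$$\sum_i\big(\Phi_i(\mu+tT_i)-\Phi_i(\mu)\big)=\mathbf E Z-1\le\sum_{i<j}\Pr\big[f(\mu+tT_i)=i,\ f(\mu+tT_j)=j\big].\tag{3}$$

For each pair $i<j$, fix a walk from $\mu+tT_j$ to $\mu+tT_i$ that takes $|q_{ij}(x,y)|$ steps of the form $\pm t(e_x-e_y)$ for each $x<y$. If its ends have labels $j$ and $i$, then either some point of the walk has a third label, or some step has $i$ and $j$ at its ends. By Lemma 3.1, the first event contributes $o(t)$ after integration against $\psi$. For the second event, put

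$$r_{ij}(x,y)=\int\psi(\mu)\Pr\big[\{f(\mu),f(\mu+t(e_x-e_y))\}=\{i,j\}\big]\,d\mu.$$

A step of type $(x,y)$ contributes $r_{ij}(x,y)+O(t^2)$, because the probability is $O(t)$ and shifting the base point changes $\psi$ by $O(t)$. The integral of (3) against $\psi$ is therefore at most

$$\sum_{x<y}a(x,y)\sum_{i<j}d(i,j)\,r_{ij}(x,y)+o(t).$$

By (1), the inner sum is at most $\beta t\,d(x,y)\int\psi$. Divide by $t$ and let $t\to0$, using (2) for dominated convergence. As $\psi$ was arbitrary, the lemma follows. □

### 3.3 Reduction to a Single Block

We apply Lemma 3.2 to many distant blocks of $n\ge2$ consecutive labels. Seen from one block, the others act as a reservoir, so the block's total mass is unconstrained. An edge between two blocks serves both of them, and each pays half its cost.

A *certificate* consists of nonnegative vectors $T_1,\dots,T_n,A\in\mathbb R^n$ and a number $B\ge0$ such that, for every interval $I\subseteq\{1,\dots,n\}$,

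$$T_y(I)\le A(I)+B\quad(y\le n),\qquad\quad |T_y(I)-T_{y+1}(I)|\le\frac{A(I)+B}{M}\quad(y<n).\tag{4}$$

Its *price* is $|A|+B\big(1+\frac{n-1}M\big)$.

**Lemma 3.3** *Let $\sigma$ be a probability density on $\mathbb R_+^n$ with finite mean. There is a Lipschitz map $\Psi:\mathbb R_+^n\to\mathbb R_+^n$ such that*

*(a) $\Psi_y(m)\le\alpha m_y$ for all $m$ and $y$;*

*(b) $\mathbf E_{m\sim\sigma}|\Psi(m)|=\mathbf E_{m\sim\sigma}|m|$;*

*(c) for almost every $m$, every certificate satisfies $\sum_y\partial_{T_y}\Psi_y(m)\le\frac\beta2\cdot\mathrm{price}$.*

*Proof.* Let $L$ consist of $N$ blocks of $n$ consecutive integers, with gaps of at least $M$ between blocks. Write $(c,y)$ for label $y$ of block $c$. Extend $\Phi$ to $\mathbb R_+^L$ by $\Phi(m)=|m|\,\Phi(m/|m|)$. By (2), the extension is $(1+2\beta M)$-Lipschitz, and Lemma 3.2 holds for it at almost every $m$. Fix a certificate of positive price. (Price zero forces $T=0$.)

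*Routing within a block.* Put $A'=A+\frac B2(e_1+e_n)$. Give each edge of the path $1,\dots,n$ capacity $B/2$, and join each $x$ to an auxiliary hub with capacity $A'_x$. The cut around a set of path vertices has capacity $\sum_I(A(I)+B)$, summed over the maximal intervals of the set.

Suppose that $|v(I)|\le\theta(A(I)+B)$ for all intervals $I$. By the max-flow min-cut theorem, $v$ is the sum of a vector routable on the path with congestion $\theta$ and a remainder $p$ with $|p_x|\le\theta A'_x$. By (4) and nonnegativity, this applies to $T_y$ with $\theta=1$, and to $T_y-T_{y'}$ with $\theta=d(y,y')$.

*Routing between blocks.* Let $T_y^c$ be the copy of $T_y$ in block $c$. We claim that for almost every $m$ and all $w_1,\dots,w_N\in[0,1]$,

$$\sum_c w_c\sum_y\partial_{T_y^c}\Phi_{(c,y)}(m)\le\frac\beta2\,\mathrm{price}\sum_c w_c+O(1),\tag{5}$$

where the last term does not depend on $N$, $w$ or $m$.

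Put $b_{(c,y)}=w_cA'_y$, $s=b(L)$ and $\kappa=2|A'|$. If $s<2\kappa$, then $\sum_c w_c<4$ and (5) follows from the Lipschitz bound. Otherwise, give the path edges of block $c$ capacity $w_cB/2$, and add capacity $(1+4\kappa/s)\,b_ib_j/s$ between every two labels $i,j$. This network costs at most

$$\frac{B(n-1)}{2M}\sum_cw_c+\frac s2+2\kappa=\frac12\,\mathrm{price}\sum_cw_c+2\kappa.$$

Let $\pi=b/s$, and for $i=(c,y)$ let $\hat T_i=w_c(T_y^c-|T_y|\pi)$. These vectors have sum zero. Consider $\hat T_i-\hat T_j$ and put $\theta=d(i,j)$. After routing along the paths, what remains is $p-p(L)\pi$, where $p$ is supported on at most two blocks and is bounded entrywise in absolute value by $\theta b$. For a set $U$ with $r=b(U)\le s/2$, the remaining demand across its cut is at most

$$\theta\Big(\min\{r,\kappa\}+\frac{\kappa r}s\Big)\le\theta\Big(1+\frac{4\kappa}s\Big)\,r\Big(1-\frac rs\Big).$$

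Here we used $\min\{r,\kappa\}(1-\kappa/s)\le r(1-r/s)$ and $r,\kappa\le s/2$. The right side is $\theta$ times the added capacity across the cut, so $\hat T_i-\hat T_j$ is routable with congestion $\theta$. Lemma 3.2 now gives (5), since the terms involving $\pi$ total at most $\max_y|T_y|\cdot|\partial_\pi\Phi|=O(1)$.

*Averaging.* Let $\varepsilon=N^{-1/2}$. Draw the mass vectors $m^1,\dots,m^N$ of the blocks independently with density $\nu(m)=(1-\varepsilon)\sigma(m)+\varepsilon e^{-|m|}$. Define

$$\Psi^N_y(m)=\frac1N\sum_c\mathbf E\,\Phi_{(c,y)}(m^1,\dots,m^{c-1},m,m^{c+1},\dots,m^N).$$

These maps are uniformly Lipschitz and do not depend on the certificate. They satisfy (a), and they satisfy (b) with $\nu$ in place of $\sigma$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\Psi$. It satisfies (a), and (b) follows by dominated convergence.

Take a smooth $\psi$ with compact support in the open orthant and $0\le\psi(m)\le e^{-|m|}$. Apply (5) with $w_c=\varepsilon\psi(m^c)/\nu(m^c)$, take expectations, and divide by $N\varepsilon$. This gives

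$$\int\psi\sum_y\partial_{T_y}\Psi_y^N\le\frac\beta2\,\mathrm{price}\int\psi+O(N^{-1/2}).$$

Integration by parts lets us pass to the limit. So the inequality in (c) holds almost everywhere for each certificate. Rational certificates are dense, so it holds for all certificates simultaneously. □

## 4 Roundings that Preserve the Assignment Cost

When $\alpha=1$ the map $\Psi$ is the identity, and we need only a certificate whose trace $\sum_yT_y(y)$ is large compared with its price. We use the sum of a constant, a tent, and a spike.

**Theorem 1** *If $(1,\beta)$ is valid for $M$, then $\beta\ge3-\dfrac1{2M-1}$.*

*Proof.* Apply Lemma 3.3 with $\sigma(m)=e^{-|m|}$. Properties (a) and (b) and continuity force $\Psi(m)=m$. Take $A_x=1$ for all $x$, $B=M-1$, and

$$T_y(x)=1+\frac{\max\{0,\,M-1-|x-y|\}}M+\frac{M-1}M\,\mathbf 1[x=y].$$

Summed over $x$, the last two terms total at most $\frac{(M-1)^2}M+\frac{M-1}M=B$. This is the first condition of (4). When $y$ increases by one, the tent changes by at most $1/M$ at each $x$, and the mass of the spike in $I$ changes by at most $B/M$. This is the second condition. Property (c) now reads

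$$n\cdot\frac{3M-2}M\le\frac\beta2\left(n+(M-1)\Big(1+\frac{n-1}M\Big)\right).$$

Letting $n\to\infty$ gives $\beta\ge\frac{6M-4}{2M-1}$. □

For $M=2$ the bound is $8/3$, and the rounding of [3] comes close to it. The analysis in Section 4 of [3] charges each link $e$ an amount $\bar d_e$. With windows of two labels, $\bar d_e/d_e$ evaluates to 3 on links between adjacent labels and $5/2$ on longer links. With windows of three labels, it is $8/3$ and at most 3, respectively. Choosing these window lengths with probabilities $2/5$ and $3/5$ shows that $(1,14/5)$ is valid for $M=2$.

## 5 The Integrality Gap

A general rounding may ignore small changes in $\mu$, so its Jacobian can be small at any point we select. However, $\Psi_y$ vanishes when $m_y=0$, and $|\Psi|$ has the correct mean under $\sigma$. We show that the rounding must pay for the growth in between.

Let $M=2$, let $(\beta,\beta)$ be valid, and take $\Psi$ from Lemma 3.3. The density $\sigma$ is chosen in the proof of Theorem 2. Define the *deficits*

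$$R_y(m)=m_y-\frac2\beta\Psi_y(m),\qquad R(m)=\sum_yR_y(m).$$

Then $R_y(m)=0$ when $m_y=0$, and property (c) becomes

$$\sum_y\partial_{T_y}R_y\ \ge\ \sum_y\big(T_y(y)-A_y\big)-\frac{n+1}2B.\tag{6}$$

**Lemma 5.1** *The function $R$ is nonnegative and is nondecreasing in every coordinate.*

*Proof.* Take $T_y=e_x$ for all $y$, $A=e_x$ and $B=0$. Then (6) says that $\partial_xR\ge0$ almost everywhere. Also, $R$ is Lipschitz and $R(0)=0$. □

Let $z_1,\dots,z_n$ be independent exponential variables of mean 1. For $\theta>0$ and $u\ge0$, put

$$H(\theta,u)=\mathbf E\,R\big(\theta(u+z_1),\dots,\theta(u+z_n)\big).$$

The idea of the next lemma is to lower all masses at a common speed, stopping each one when it reaches $\theta z_y/2$. The deficit accumulates in proportion to the number of masses still moving. When we halve the scale in this way, the stopped masses are again exponential, so the process can be repeated.

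**Lemma 5.2** *For all $\theta>0$ and $u,t\ge0$,*

$$H(\theta,u)\ \ge\ e^{-t}H(\theta/2,0)+\frac\theta2\left(n\int_0^te^{-\tau-\max\{\tau,\,2\tau-2u\}}\,d\tau-1\right).$$

*Proof.* Fix $K>1$, and for $\tau,z\ge0$ let

$$\xi(\tau,z)=\max\Big\{\frac z2,\ \min\{K(z-\tau),\ u+z-\tau\}\Big\}.$$

At time $\tau$, set $m_y=\theta\,\xi(\tau,z_y)$ and $D(\tau)=\mathbf E\,R(m)$. We have $\xi(\tau,0)=0$, and the slope of $\xi$ in $z$ lies between $1/2$ and $K$. Hence $m$ has a density, and (6) holds at $m$ almost surely.

Put $h_y=\frac{\partial\xi}{\partial z}(\tau,z_y)$ and $P_y=-\frac{\partial\xi}{\partial\tau}(\tau,z_y)$. Call $y$ *moving* if $\xi(\tau,z_y)>z_y/2$. Almost surely, $(h_y,P_y)$ equals $(1,1)$ or $(K,K)$ if $y$ is moving, and $(\frac12,0)$ otherwise. Define

$$T_y=h_ye_y+P,\qquad A_y=2h_y-1,\qquad B=1.$$

In all three cases $P_y\le A_y$ and $h_y+P_y\le A_y+1$, which gives the first condition of (4). The second holds because

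$$|T_y(I)-T_{y+1}(I)|\le\max_{x\in I}h_x\le\frac{A(I)+1}2.$$

Moreover, $T_y(y)-A_y$ is 1 if $y$ is moving and $1/2$ otherwise. So the right side of (6) has expectation $(np(\tau)-1)/2$, where

$$p(\tau)=\Pr[y\text{ is moving}]=\exp\Big(-\max\Big\{\frac{2K\tau}{2K-1},\ 2\tau-2u\Big\}\Big).$$

We now evaluate the left side. If $g$ is Lipschitz with $g(0)=0$, then $\mathbf E\,g(z_y)=\mathbf E\,g'(z_y)$ by integration by parts. Applied to $R_y$ as a function of $z_y$, this gives $\mathbf E\,R_y=\theta\,\mathbf E[h_y\partial_yR_y]$. The function $D$ is Lipschitz, and $D'(\tau)=-\theta\,\mathbf E[\partial_PR]$ for almost every $\tau$. Therefore

$$D(\tau)-D'(\tau)=\theta\,\mathbf E\sum_y\partial_{T_y}R_y\ \ge\ \frac\theta2\big(np(\tau)-1\big).$$

Multiplying by $e^{-\tau}$ and integrating, we obtain

$$D(0)\ge e^{-t}D(t)+\frac\theta2\Big(n\int_0^te^{-\tau}p(\tau)\,d\tau-1\Big).$$

Since $\xi(0,z)\le u+z$ and $\xi(t,z)\ge z/2$, Lemma 5.1 gives $D(0)\le H(\theta,u)$ and $D(t)\ge H(\theta/2,0)$. Finally, let $K\to\infty$. □

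**Theorem 2** *The integrality gap for the truncated linear metric is at least $2.5003$ for even $M$, and at least $2.5003\,(1-1/M)$ for odd $M$. In particular, it exceeds $5/2$ for every even $M$ and for all sufficiently large $M$.*

*Proof.* First let $M=2$. Put $u=\frac12\ln\frac65<0.0912$, and let $\sigma$ be the density of $(u+z_1,\dots,u+z_n)$. By property (b),

$$H(1,u)=n(1+u)\Big(1-\frac2\beta\Big).\tag{7}$$

Lemma 5.2 with shift 0 and $e^{-t}=4/9$ gives

$$H(\theta,0)\ge\frac49H(\theta/2,0)+\theta\Big(\frac n6\cdot\frac{665}{729}-\frac12\Big).$$

We iterate this inequality, using $H\ge0$ and $\sum_{j\ge0}(2/9)^j=9/7$, and obtain

$$H(\theta,0)\ge\theta\Big(\frac{95}{486}\,n-1\Big).$$

Next we apply Lemma 5.2 with $\theta=1$, shift $u$, and $e^{-t}=2/5$. Half the integral in that lemma equals

$$\frac12\int_0^{2u}e^{-2\tau}d\tau+\frac12\int_{2u}^te^{2u-3\tau}d\tau=\frac14-\frac{e^{-4u}}{12}-\frac{e^{2u-3t}}6=\frac14-\frac{25}{432}-\frac8{625}.$$

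Consequently,

$$H(1,u)\ge\Big(\frac14-\frac{25}{432}-\frac8{625}+\frac{19}{486}\Big)n-1\ge0.2184\,n-1.$$

Comparing with (7) and letting $n\to\infty$, we get $1-2/\beta\ge0.2184/1.0912>0.2001$. Hence $\beta>2.5003$.

For $M>2$, take an instance for truncation 2, move label $i$ to $i\lfloor M/2\rfloor$, and exclude all other labels by large assignment costs. For even $M$ the rescaled distances are unchanged. For odd $M$ each is multiplied by a factor between $1-1/M$ and 1. For $M=1$ the claim is weaker than the known gap of 2. □

## 6 Hardness of Approximation

An *$(\alpha,\beta)$-approximation* is a labeling $f$ with $Q(f)\le\alpha C(g)+\beta S(g)$ for every labeling $g$. The case $\alpha=\beta$ of the next lemma is due to Manokaran et al. [12]. We give the reduction because we also need $\alpha\ne\beta$.

The Unique Games Conjecture states that for every $\delta>0$ there is an alphabet size $r$ for which it is NP-hard to distinguish bipartite unique games of value at least $1-\delta$ from those of value at most $\delta$.

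We also use the Majority Is Stablest theorem [13, Theorem 4.4] in the following form. Fix a distribution $\mu$ on a finite set and $\varepsilon\in(0,1/2)$. There is $c>0$ such that every small enough $\eta>0$ admits $D$ and $\tau>0$ with this property. If $g$ is a $[0,1]$-valued function of $x\sim\mu^r$, with mean in $[\varepsilon,1-\varepsilon]$ and all degree-$D$ influences at most $\tau$, then

$$\mathbf E\big[g(x)(1-g(\tilde x))\big]\ge c\sqrt\eta.\tag{8}$$

Here $\tilde x$ is obtained by resampling each coordinate of $x$ with probability $\eta$.

**Lemma 6.1** *Assume the Unique Games Conjecture. If $(\alpha,\beta)$ is not valid for $M$, then finding an $(\alpha,\beta)$-approximation is NP-hard, even for a fixed number of labels.*

*Proof.* Fix an instance with vertex set $V$, $k$ labels, and optimum $\mathrm{OPT}>\alpha C^*+\beta S^*$, where $C^*$ and $S^*$ are the costs of an LP solution. Let $\mu_u$ and $\pi_{uv}$ be the distributions and couplings of that solution. By perturbation, all data may be taken rational. We choose small constants $\varepsilon<1/k$, then $\eta$, then $\delta$.

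Given a unique game, sample an edge $(a,b)$, and then independently a second edge $(a,b')$ at the same left vertex $a$. The new instance has a vertex $(b,u,x)$ for each right vertex $b$, each $u\in V$, and each $x\in(\operatorname{supp}\mu_u)^r$. For a labeling $F$, let $F_{ab,u}(x)$ be the label of $(b,u,x')$, where $x'$ is $x$ with its coordinates permuted by the constraint on $(a,b)$. Choose assignment costs and weights so that

$$\begin{aligned}Q(F)={}&\sum_u\mathbf E\,c(u,F_{ab,u}(x))+\sum_{(u,v)\in E}w(u,v)\,\mathbf E\,d(F_{ab,u}(x),F_{ab',v}(y))\\&+\eta^{-3/4}\sum_u\mathbf E\,d(F_{ab,u}(x),F_{ab',u}(\tilde x)).\end{aligned}$$

Here $(x,y)\sim\pi_{uv}^r$ in the second sum, and $x\sim\mu_u^r$ in the others.

Suppose the game has value at least $1-\delta$. Label $(b,u,x)$ by the coordinate of $x$ that the game's solution assigns to $b$. This labeling has assignment cost $C^*$ and separation cost at most $S^*+O(\eta^{1/4}+\delta\eta^{-3/4})$.

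Suppose instead that the game has value at most $\delta$, and let $F$ be any labeling. Put $g_{a,u,i}(x)=\Pr_b[F_{ab,u}(x)=i]$. Call $a$ *bad* if one of these functions has a coordinate of degree-$D$ influence above $\tau$. By convexity, for at least a $\tau/2$ fraction of the edges $(a,b)$, the corresponding coordinate has degree-$D$ influence at least $\tau/2$ on $\mathbf 1[F(b,u,\cdot)=i]$. Each $b$ has at most $2Dk|V|/\tau$ such coordinates in total. Choosing one at random for each $b$ satisfies an expected fraction of at least $\Pr[a\text{ is bad}]\cdot\tau^2/(4Dk|V|)$ of the game. So $\Pr[a\text{ is bad}]\le\varepsilon$ when $\delta$ is small.

Condition on an $a$ that is not bad, and let $i(u)$ maximize $\mathbf E\,g_{a,u,i}$. Each maximum is at least $1/k$. If one of them is at most $1-\varepsilon$, then by (8) the last term of $Q(F)$ is at least $c\eta^{-1/4}/M$, which exceeds $\mathrm{OPT}$ for small $\eta$. Otherwise, the first two sums total at least $1-2\varepsilon$ times the cost of the labeling $u\mapsto i(u)$. Averaging over $a$ gives $Q(F)\ge(1-3\varepsilon)\mathrm{OPT}$.

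For small enough constants, the cost of an $(\alpha,\beta)$-approximation distinguishes the two cases. □

An instance witnessing that $(1,\beta)$ is not valid does so by a strict inequality, so it also works for $(1+\varepsilon,\beta)$ with some $\varepsilon>0$. Theorems 1 and 2 and Lemma 6.1 now give the following.

**Theorem 3** *Assume the Unique Games Conjecture. For every even $M$ and every sufficiently large $M$, it is NP-hard to approximate truncated linear metric labeling within $5/2$. For every $M$ and every $\beta$ with $1\le\beta<3-\frac1{2M-1}$, there is $\varepsilon>0$ such that finding a $(1+\varepsilon,\beta)$-approximation is NP-hard.*
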